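# On the Complexity of Controlling Successive Winners in Single-Crossing and Single-Peaked Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

The successive procedure is a standard method of parliamentary voting. Yang proved that six of its eight standard control problems are intractable, and asked how control behaves with respect to the single-peaked width and the single-crossing width. We answer this question for the successive procedure.

Our main result concerns making a candidate win by adding at most $k$ candidates. This problem remains NP-complete in single-crossing elections. Under the Exponential Time Hypothesis (ETH), it cannot be solved there in time $f(k)\cdot(m+n)^{o(\sqrt k)}$, where $m$ and $n$ count the candidates and the votes. The exponent is tight: single-crossing preferences impose a planar structure on every solution, which gives an algorithm running in time $m^{O(\sqrt k)}\cdot n^{O(1)}$.

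In single-peaked elections, the hard problems are instead constructive control by adding and by deleting voters. Both are W[2]-hard with respect to $k$. Every other combination of a standard control problem and one of the two widths is fixed-parameter tractable.

## 1 Introduction

Many European parliaments decide among competing proposals by the successive procedure. The proposals, called candidates, are taken up in the order of an agenda. A voter supports the current candidate if she prefers it to everything still to come, and the first candidate supported by a majority wins.

Bredereck et al. [3] initiated the complexity-theoretic study of this procedure and of the related amendment procedure. Yang [19] then examined the eight standard control problems of Bartholdi, Tovey, and Trick [1] and Hemaspaandra, Hemaspaandra, and Rothe [11]. In these problems, a controller adds or deletes at most $k$ voters or candidates to make a distinguished candidate win or lose. For the successive procedure, Yang showed that six of them are W[1]-hard or W[2]-hard. For constructive control by adding candidates, his reduction also shows that, under the ETH, the exponent $k$ of exhaustive search cannot be lowered to $o(k)$.

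These reductions use unrestricted preferences, whereas legislatures are often modeled by ordering the proposals or the legislators from left to right. The two resulting domains are those of single-peaked and of single-crossing elections. Yang observed that control of the amendment procedure becomes easy in both domains under mild conditions, because that procedure is Condorcet-consistent. The successive procedure is not Condorcet-consistent, so the observation does not cover it. He also proposed studying control with respect to the single-peaked width and the single-crossing width [19, Section 5].

We determine how much these restrictions help under the successive procedure. Table 1 summarizes the results.

- **Single-crossing elections.** Constructive control by adding candidates is NP-complete and W[1]-hard with respect to $k$. It can be solved in time $m^{O(\sqrt k)}n^{O(1)}$, and under the ETH the exponent cannot be lowered to $o(\sqrt k)$. The other seven problems are polynomial-time solvable.
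- **Single-peaked elections.** Constructive control by adding or deleting voters is W[2]-hard with respect to $k$. For adding voters, this strengthens the W[1]-hardness in [19] even for unrestricted elections. The other six problems are polynomial-time solvable.
- **Widths.** Each polynomial-time result extends to fixed-parameter tractability with respect to the corresponding width.

**Table 1.** Control under the successive procedure. The abbreviations are defined in Subsection 2.2. W-hardness refers to the parameter $k$, and all hard cases are NP-complete. Each entry P in the last two columns extends to FPT with respect to the corresponding width.

| | unrestricted [19] | single-crossing | single-peaked |
|---|---|---|---|
| CCAC | W[2]-hard | **W[1]-hard; exponent $\Theta(\sqrt k)$ under ETH** (Thms. 1, 2, 6) | P (Thm. 4) |
| CCAV | W[1]-hard | P (Thm. 5) | **W[2]-hard** (Thm. 3) |
| CCDV | W[2]-hard | P (Thm. 5) | **W[2]-hard** (Thm. 3) |
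| CCDC, DCDC | W[1]-hard | P (Thm. 4) | P (Thm. 4) |
| DCAC | W[2]-hard | P (Thm. 4) | P (Thm. 4) |
| DCAV, DCDV | P | P [19] | P [19] |

### 1.1 Motivation

Hardness of control often disappears in one-dimensional electorates. For single-peaked elections, see the works of Faliszewski et al. [10] and Brandt et al. [2]. For single-crossing elections, see the work of Magiera and Faliszewski [14]. A known exception is voter control under Borda in single-peaked elections [18]. It is therefore natural to ask whether a procedure used in legislatures keeps any resistance in these domains.

A second motivation is quantitative. A restriction can make a problem substantially easier while leaving it NP-hard. Optimal exponents of order $\sqrt k$ are familiar from planar and two-dimensional geometric problems [7, 16]. Here such an exponent arises from a one-dimensional electorate, because the agenda supplies the second dimension.

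Our lower bound starts from the grid encoding behind Marx's Grid Tiling problem [15]. Our algorithm borrows from Marx and Pilipczuk [16] the idea of guessing separators of a planar graph defined by an unknown solution. It bounds the treewidth of that graph by the usual bidimensionality argument [8].

### 1.2 Organization

Section 2 fixes the notation. Section 3 presents the reduction and the algorithm for single-crossing elections, then the reductions for single-peaked elections, and finally the results on widths. Section 4 derives the running-time and kernelization lower bounds. Section 5 concludes.

## 2 Preliminaries

We refer to [7] for parameterized complexity, tree decompositions, and the ETH. We write $[i]=\{1,\dots,i\}$ and $[a,b)=\{a,\dots,b-1\}$.

### 2.1 Elections

An election consists of a set of candidates and a list $V=(\succ_1,\dots,\succ_n)$ of votes, each a linear order on the candidates. An agenda $\rhd$ is a further linear order. If $c\rhd d$, then $c$ is a *predecessor* of $d$, and $d$ is a *successor* of $c$.

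For a candidate $c$ and a set $T$ of candidates, which need not contain $c$, the *support* of $c$ against $T$ is
$$\operatorname{supp}(c,T)=\{i\in[n] : c\succ_i d \text{ for every successor } d\in T \text{ of } c\}.$$
We say that $T$ *blocks* $c$ if $|\operatorname{supp}(c,T)|\le n/2$. The *successive winner* of $(T,V)$ is the first candidate of $T$ that $T$ does not block. If there are no votes, the last candidate wins. Blocking is *monotone*: if $T$ blocks $c$, so does every superset of $T$.

An election is *single-peaked* if the candidates can be arranged on an axis so that, for every vote and every $j$, the top $j$ candidates of the vote form an interval. It is *single-crossing* if the votes can be numbered so that $\{i : c\succ_i d\}$ is a prefix or a suffix of $[n]$ for all candidates $c$ and $d$. With this numbering, every support is an interval.

An election is *linear* if every voter has a real position $x$ and ranks the candidates by decreasing values of affine functions $u_c(x)$. Linear elections are single-crossing. They are the elections of the one-dimensional spatial model in which utility equals a candidate's valence minus its squared distance from the voter.

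A *cluster* is a set of candidates ranked consecutively in every vote. An election has *single-peaked width* (respectively, *single-crossing width*) at most $\omega$ if its candidates can be partitioned into clusters of size at most $\omega$ whose contraction gives a single-peaked (respectively, single-crossing) election. Optimal partitions and the associated orders can be computed in polynomial time [6], so we assume that they are given.

### 2.2 Election Control Problems

An instance contains a set $C$ of registered candidates, a distinguished candidate $p\in C$, a list $V$ of registered votes, an agenda, and an integer $k$. The controller may perform one of four operations:

- **AC:** add at most $k$ candidates from a set $D$ of unregistered candidates;
- **DC:** delete at most $k$ candidates other than $p$;
- **AV:** add at most $k$ votes from a list $W$ of unregistered votes;
- **DV:** delete at most $k$ votes.

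The prefix CC (constructive control) means that $p$ must be the successive winner afterwards. The prefix DC (destructive control) means that $p$ must not be. Votes and agenda range over $C\cup D$. Domain restrictions apply to the whole election, including unregistered candidates and votes. In running times, $m$ and $n$ are the total numbers of candidates and votes. All eight problems are in NP.

### 2.3 Auxiliary Problems

> **Binary CSP**
> **Given:** Integers $\kappa,N\ge1$ and relations $R_{i,j}\subseteq[N]^2$ for $i,j\in[\kappa]$, where each $R_{i,i}$ is the equality relation.
> **Question:** Are there $x_1,\dots,x_\kappa\in[N]$ with $(x_i,x_j)\in R_{i,j}$ for all $i,j$?

Finding a clique of size $\kappa$ in an $N$-vertex graph is a special case. Hence Binary CSP is NP-hard and W[1]-hard with respect to $\kappa$, and under the ETH it has no $f(\kappa)N^{o(\kappa)}$-time algorithm for any computable $f$ [5]. Three-coloring a $\kappa$-vertex graph is also a special case. Hence, under the ETH, the case $N=3$ has no $2^{o(\kappa)}$-time algorithm [12].

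> **Red-Blue Dominating Set (RBDS)**
> **Given:** A bipartite graph with sides $R$ and $B$, and an integer $\kappa$ with $1\le\kappa\le|B|$.
> **Question:** Is there a set of $\kappa$ vertices of $B$ that contains a neighbor of every vertex of $R$?

RBDS is NP-hard and W[2]-hard with respect to $\kappa$, and under the ETH it has no $f(\kappa)(|R|+|B|)^{o(\kappa)}$-time algorithm [5, 7]. This remains true if all vertices of $R$ have the same degree $\ell\ge1$ and $\ell+\kappa\le|B|$ [19, Subsection 2.5].

We also introduce an intermediate problem. A *segment* $s$ has an integer span $[a(s),b(s))$ and an integer height $h(s)$, and it is either a *floor* or a *ceiling*. A floor $f$ *fits* a ceiling $g$ if $h(f)\le h(g)$. A set of segments *serves* an integer $t$ if it contains a floor that fits one of its ceilings, with $t$ in the spans of both.

> **Corridor**
> **Given:** A set of segments and positive integers $\tau$ and $k$, with all numbers in unary.
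> **Question:** Is there a set of at most $k$ segments that serves every $t\in[0,\tau)$?

## 3 Our Results

### 3.1 Hardness in Single-Crossing Elections

We first reduce Binary CSP to Corridor. The segments are arranged in tracks, and each track must cover $[0,\tau)$ without gaps. This bounds the total length of the chosen segments from below. Longer floors are placed higher and longer ceilings lower, so the need to fit bounds the same total from above. The two bounds coincide, and the resulting equalities transmit the values of the variables.

**Lemma 1.** *An instance of Binary CSP can be transformed in polynomial time into an equivalent instance of Corridor with $k=2(\kappa+1)^2+2$. The number of segments and the absolute values of all numbers in this instance are $O(\kappa^2N^6)$.*

*Proof.* Let $\rho=\kappa+1$, $M=(N+1)^2$, and $L=4M^3$.

**Labels and codes.** Consider the points $(i,j)\in\{0,\dots,\rho\}^2$, and call those in $[\kappa]^2$ *inner*. The possible *labels* of an inner point $(i,j)$ are the pairs in $R_{i,j}$. Every other point has the single label $(0,0)$.

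A labeling of a set of points is *consistent* if

- labeled inner points $(i,j)$ and $(i,j+1)$ agree in the first component of their labels, and
- labeled inner points $(i,j)$ and $(i+1,j)$ agree in the second component.

In a consistent labeling of all points, the inner point $(i,j)$ has a label $(x_i,y_j)$, and the diagonal forces $x_i=y_i$. Such a labeling therefore exists if and only if the CSP instance is a Yes-instance.

The *code* of the label $(x,y)$ at the point $(i,j)$ is
$$z_{i,j}=\bigl(x(N+1)+y\bigr)\cdot M^{(i-j)\bmod 3}\in[0,M^3).$$
Codes have the following property.

**(C)** For two points with different values of $(i-j)\bmod 3$, the difference of their codes determines both labels.

Indeed, suppose that $vM^e-wM^{e'}=v'M^e-w'M^{e'}$, where $e<e'$ and $v,w,v',w'\in[0,M)$. Then $M$ divides $v-v'$, so $v=v'$ and $w=w'$.

**Segments.** Define
$$\operatorname{up}(i,j)=2\rho(i-1)+j,\qquad \operatorname{dn}(i,j)=2\rho i-j+1,\qquad \tau=L\cdot\operatorname{dn}(\rho,\rho).$$
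For all $i,j\in[\rho]$ we create two *groups* of segments. Each of their segments has a start offset $\alpha$, an end offset $\beta$, and a *stretch* $\lambda=\beta-\alpha$.

The group $F_{i,j}$ contains one floor for each consistent labeling of the triangle $\{(i-1,j-1),(i-1,j),(i,j-1)\}$. In terms of the codes of that labeling,
$$\alpha=z_{i-1,j}-z_{i-1,j-1},\qquad \beta=z_{i-1,j}-z_{i,j-1},\qquad \lambda=z_{i-1,j-1}-z_{i,j-1}.$$
This floor has span $[L\operatorname{dn}(i-1,j)+\alpha,\ L\operatorname{up}(i,j)+\beta)$ and height $L\bigl((\rho+2)(j-1)-i\bigr)+\lambda$.

The group $G_{i,j}$ contains one ceiling for each consistent labeling of the triangle $\{(i-1,j),(i,j-1),(i,j)\}$. Here
$$\alpha=z_{i-1,j}-z_{i,j-1},\qquad \beta=z_{i,j}-z_{i,j-1},\qquad \lambda=z_{i,j}-z_{i-1,j}.$$
This ceiling has span $[L\operatorname{up}(i,j)+\alpha,\ L\operatorname{dn}(i,j)+\beta)$ and height $L\bigl((\rho+2)j-i\bigr)-\lambda$.

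In both cases $|\alpha|,|\beta|,|\lambda|<L/4$. For $j\in[\rho]$, *track* $j$ is the sequence of groups $F_{1,j},G_{1,j},\dots,F_{\rho,j},G_{\rho,j}$.

We add two singleton groups whose segments have span $[0,\tau)$. Track $0$ consists of a ceiling $g^*$ of height $0$. Track $\rho+1$ consists of a floor $f^*$ of height $L\bigl((\rho+2)\rho-\rho-1\bigr)$. Finally, let $k=2\rho^2+2$, which is the number of groups. The claimed size bounds hold because $L=O(N^6)$.

**Heights.** The following facts describe which segments fit.

- **(H1)** If $j'\ge j+2$, no floor on track $j'$ fits a ceiling on track $j$.
- **(H2)** A floor $f\in F_{i,j+1}$ fits a ceiling $g\in G_{i,j}$ if and only if $\lambda(f)+\lambda(g)\le0$.
- **(H3)** Every floor in $F_{i+1,j+1}$ fits every ceiling in $G_{i,j}$. Every floor on track $1$ fits $g^*$, and $f^*$ fits every ceiling on track $\rho$.

For (H1), ceilings on track $j$ have height at most $L(\rho+2)j$. Floors on track $j'$ have height at least $L((\rho+2)(j'-1)-\rho-1)$, which is larger. Fact (H2) is immediate from the heights. In each case of (H3), the ceiling is higher by at least $L$ when stretches are ignored, and the stretches contribute less than $L/2$.

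**Phases.** The *nominal span* of a group is its span with both offsets set to zero. For $e\in[0,\operatorname{dn}(\rho,\rho))$, *phase* $e$ is the interval $[Le,L(e+1))$. Each track has exactly one group whose nominal span contains phase $e$, and we call this group *active* in that phase.

Write $e=2\rho(i-1)+r$ with $0\le r<2\rho$, and let $\sigma(e)=\min\{r,2\rho-r\}$. The active group of track $j\in[\rho]$ is

- $G_{i,j}$, if $j\le\sigma(e)$;
- $F_{i,j}$, if $j>\sigma(e)$ and $r\le\rho$;
- $F_{i+1,j}$, if $j>\sigma(e)$ and $r>\rho$ (which implies $i<\rho$).

Thus the active groups consist of ceilings on tracks $0,\dots,\sigma(e)$ and of floors on the remaining tracks. Between phases $e-1$ and $e$, exactly one track $j$ changes its active group, and $\{\sigma(e-1),\sigma(e)\}=\{j-1,j\}$.

We now prove that the two instances are equivalent.

$(\Rightarrow)$ Take a consistent labeling of all points. Choose $f^*$, $g^*$, and the segment that this labeling determines in every other group.

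On each track $j\in[\rho]$, the first start offset and the last end offset are zero. Every other end offset equals the next start offset. The offsets therefore just move each boundary between phases by less than $L/4$, which preserves the order of these boundaries. So for each $t\in[0,\tau)$ there is a phase $e$ such that the chosen segments of all groups active in phase $e$ contain $t$.

Consider those on tracks $\sigma(e)$ and $\sigma(e)+1$. Either they fit by (H3), or they belong to groups $G_{i,j}$ and $F_{i,j+1}$. In the latter case their stretches are $z_{i,j}-z_{i-1,j}$ and $z_{i-1,j}-z_{i,j}$, so they fit by (H2). Hence $t$ is served.

$(\Leftarrow)$ Let $S$ be a solution of the Corridor instance. The midpoint $Le+L/2$ of phase $e$ lies only in segments of active groups. By (H1), it must be served from the active groups of tracks $\sigma(e)$ and $\sigma(e)+1$. Every group plays this role in some phase with $r\le\rho$. Since $k$ is the number of groups, $S$ contains exactly one segment from each group.

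Denote the chosen segments by $f_{i,j}\in F_{i,j}$ and $g_{i,j}\in G_{i,j}$. The same midpoints and (H2) give
$$\lambda(g_{i,j})+\lambda(f_{i,j+1})\le0\qquad\text{for all } i\in[\rho],\ j\in[\rho-1].\tag{1}$$

Next, let $s$ and $s'$ be consecutive chosen segments on a track $j\in[\rho]$. We claim that
$$\beta(s)-\alpha(s')\ge0.\tag{2}$$
Let their nominal spans meet at $Le$. If (2) fails, no chosen segment of track $j$ contains $t=Le+\beta(s)$, although $t\in[0,\tau)$. As $|t-Le|<L/4$, the chosen segments containing $t$ are ceilings on tracks below $j$ and floors on tracks above $j$. By (H1), $t$ is not served, a contradiction.

Let $\Sigma$ be the sum of the stretches of all $f_{i,j}$ and $g_{i,j}$. Points that are not inner have code zero, so
$$\lambda(f_{i,1})=\lambda(g_{i,\rho})=0\qquad\text{and}\qquad\alpha(f_{1,j})=\beta(g_{\rho,j})=0.$$
By the first pair of identities, the left-hand sides of (1) add up to $\Sigma$. By the second pair, so do the left-hand sides of (2). Hence $\Sigma=0$, and all inequalities in (1) and (2) are equalities:
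$$\beta(f_{i,j})=\alpha(g_{i,j}),\qquad \beta(g_{i,j})=\alpha(f_{i+1,j}),\qquad \lambda(g_{i,j})=-\lambda(f_{i,j+1}).$$
These equalities say that any two triangles sharing a side assign the same code difference to that side. By (C), they give the same labels to its two endpoints. The six triangles around an inner point are linked by shared sides containing that point, so they all give it the same label.

We thus obtain a labeling of all points. It is consistent because any two horizontally or vertically adjacent points lie in a common triangle. ∎

We next simulate Corridor by an election. Floors take votes away from the left, and ceilings take votes away from the right. A registered candidate loses its majority exactly when a floor and a ceiling acting on it fit.

**Lemma 2.** *An instance of Corridor with $s$ segments, whose heights lie in an interval of $H$ integers, can be transformed in polynomial time into an equivalent instance of CCAC with the same $k$. The election is linear, $p$ is last in the agenda, $m\le s+\tau+1$, and $n=2H+1$.*

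*Proof.* Intersect all spans with $[0,\tau)$, discard segments whose span becomes empty, and shift the heights into $[H]$.

Let $C=\{p,c_0,\dots,c_{\tau-1}\}$, and let $D$ be the set of segments. Let $D_t$ list the segments starting at $t$ in any order. The agenda is
$$(c_{\tau-1},D_{\tau-1},\dots,c_1,D_1,c_0,D_0,p).$$
A segment $d$ is thus a successor of $c_t$ if and only if $a(d)\le t$.

We place one voter at each $x\in\{-H,\dots,H\}$. Let $\Lambda=4H$. For floors $f$ and ceilings $g$, define
$$\begin{aligned}
u_p(x)&=0, & u_f(x)&=2\Lambda^{b(f)-1}\bigl(1-2x-2h(f)\bigr),\\
u_{c_t}(x)&=\Lambda^t, & u_g(x)&=2\Lambda^{b(g)-1}\bigl(2x+2h(g)-2H-1\bigr).
\end{aligned}$$
All these values are integers. Adding distinct constants between $0$ and $1/2$ to the functions therefore removes ties and preserves every strict comparison below.

The value $u_f(x)$ is positive if $x\le-h(f)$ and negative otherwise. The value $u_g(x)$ is positive if $x\ge H+1-h(g)$ and negative otherwise. So at most $H$ voters prefer a given segment to $p$, and $\{p\}$ blocks every segment. Consequently, $p$ wins after adding $S\subseteq D$ if and only if $C\cup S$ blocks every $c_t$.

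Whenever the utility of a segment $d$ is positive, its last factor lies between $1$ and $2H-1$. In that case $\Lambda^{b(d)-1}<u_d(x)<\Lambda^{b(d)}$. Hence voter $x$ prefers $d$ to $c_t$ if and only if $u_d(x)>0$ and $t<b(d)$. Moreover, all voters prefer $c_t$ to its registered successors.

Fix $S$ and $t$, and consider the segments of $S$ whose spans contain $t$. Let $y$ be the least height of a floor among them, or $H+1$ if there is none. Let $y'$ be the greatest height of a ceiling among them, or $0$ if there is none. The supporters of $c_t$ are exactly the voters with $-y<x<H+1-y'$. There are $H+y-y'$ of them. So $c_t$ is blocked if and only if $y\le y'$, that is, if and only if $S$ serves $t$. ∎

Composing the two lemmas gives the following result.

**Theorem 1.** *In single-crossing elections, CCAC is NP-complete and W[1]-hard with respect to $k$. This holds even if the election is linear and the distinguished candidate is last in the agenda.*

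### 3.2 A Matching Algorithm for Single-Crossing Elections

The reduction above turns $\kappa$ into a budget of order $\kappa^2$. The next lemma explains why: the interactions among the candidates of a solution can always be drawn in the plane.

**Lemma 3.** *Let $C$ and $S$ be disjoint, let $T=C\cup S$, and let $(T,V)$ be a single-crossing election with at least one vote. For every agenda, there are a planar graph $\Gamma$ on $T$, a set $Z$ with $C\subseteq Z\subseteq T$, and sets $w(c)\subseteq S$ for $c\in T$ such that:*

1. *$w(c)$ consists of at most two neighbors of $c$ in $\Gamma$, and if $T$ blocks $c$, then $C\cup w(c)$ blocks $c$;*
2. *candidates that are consecutive in the agenda restricted to $Z$ are adjacent in $\Gamma$;*
3. *$\Gamma-S$ is a forest.*

*Proof.* List $T$ as $t_1,\dots,t_r$ in reverse agenda order. In the grid graph on $[n]\times[r]$, color the vertex $(i,j)$ with the favorite candidate of vote $i$ among $t_1,\dots,t_j$. Call $[n]\times\{j\}$ row $j$.

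The color $t_j$ does not occur before row $j$. In row $j$ it occupies $\operatorname{supp}(t_j,T)$, and in each later row it occupies a subinterval of what it occupied in the previous row. Every nonempty color class is therefore connected. Call a candidate *visible* if its class is nonempty. Contracting the classes gives a planar graph $\Gamma_0$ on the visible candidates.

Let $c=t_j$ be visible, with support $\{x,\dots,y\}$. Let $A(c)$ consist of the colors of $(x-1,j)$ and $(y+1,j)$, as far as these vertices exist. These are successors of $c$ and neighbors of $c$ in $\Gamma_0$. If $a$ is the color of $(x-1,j)$, then $a\succ_{x-1}c$ and $c\succ_x a$. By single-crossingness, all votes before $x$ prefer $a$ to $c$. The other side is symmetric, so $\operatorname{supp}(c,A(c))=\operatorname{supp}(c,T)$.

Let $\mu=\lceil n/2\rceil$. Let $g_1=t_1,g_2,\dots,g_s$ be the distinct colors of $(\mu,1),\dots,(\mu,r)$ in order of appearance, and call them *leaders*. Consecutive leaders are adjacent in $\Gamma_0$. For a nonleader $c$, let $g(c)$ be the last leader before $c$ in the list. Then $g(c)$ is a successor of $c$, and vote $\mu$ prefers it to $c$. An interval of $[n]$ avoiding $\mu$ has at most $n/2$ elements, so $\{g(c)\}$ blocks $c$.

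Let $Y$ be the set of nonleaders that belong to $C$ or are invisible. Let $Z$ consist of $Y$ and the leaders. For $c\in Y$, set $A(c)=\{g(c)\}$, replacing any earlier definition. We construct $\Gamma$ from $\Gamma_0$ in three steps.

- Delete the visible members of $Y$.
- For each leader $g_a$, let $y_1,\dots,y_b$ be the candidates $y\in Y$ with $g(y)=g_a$, in list order. Add the path $y_1,\dots,y_b,g_{a+1}$, omitting $g_{a+1}$ if $a=s$, and join $g_a$ to each of $y_1,\dots,y_b$.
- Delete every edge with both ends in $C$, unless its ends are consecutive in $Z$.

The second step glues a planar fan to the graph along the edge $g_ag_{a+1}$, or at the vertex $g_s$. So $\Gamma$ is planar. It contains the path through $Z$ in agenda order, and $\Gamma-S$ is a subgraph of that path. This proves properties 2 and 3.

Finally, let $w(c)=A(c)\cap S$. The first step deletes no member of $S$, and the third step deletes no edge incident to $S$. So $c$ is adjacent to every member of $w(c)$. If $T$ blocks $c$, then so does $A(c)$, and hence so does its superset $C\cup w(c)$. ∎

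**Theorem 2.** *In single-crossing elections, CCAC with $k\ge1$ can be solved in time $m^{O(\sqrt k)}\cdot n^{O(1)}$. In particular, it can be solved in time $2^{O(\sqrt m\log m)}\cdot n^{O(1)}$.*

*Proof.* We may assume that $k\le m$ and $n\ge1$. Enumerate the intervals $J\subseteq\operatorname{supp}(p,C)$ of $\lfloor n/2\rfloor+1$ votes. For the current $J$, remove from $D$ every successor of $p$ that some vote in $J$ prefers to $p$. Afterwards no addition can block $p$, and every solution survives for some $J$. It suffices to solve each of these reduced instances.

**States.** Let $P$ be the set of predecessors of $p$, and let $\eta=36\lfloor\sqrt k\rfloor+24$. A *state* is a pair $(X,Q)$, with $X\subseteq D$ and $Q\subseteq C\cup D$, such that

- $|X|\le\eta$ and $|Q\cap D|\le\eta$, and
- $Q\cap C$ is a union of at most $\eta+1$ intervals of the agenda restricted to $C$.

There are $m^{O(\eta)}$ states. A set $S\subseteq D$ *settles* $(X,Q)$ if $C\cup X\cup S$ blocks every candidate in $(Q\cup S)\cap P$. We must decide whether a set of at most $k$ candidates settles $(\emptyset,C)$.

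**Algorithm.** We derive triples $(X,Q,j)$, where $(X,Q)$ is a state and $0\le j\le k$, by applying two rules exhaustively.

- **Rule 1.** Derive $(X,Q,0)$ if the empty set settles $(X,Q)$.
- **Rule 2.** Suppose that $(X_1,Q_1,j_1)$ and $(X_2,Q_2,j_2)$ have been derived. Let $U\subseteq D$ with $|U|\le2\eta$. Derive $(X,Q,j_1+j_2+|U|)$ if
$$X_1\cup X_2\subseteq X\cup U\qquad\text{and}\qquad Q\cup U\subseteq Q_1\cup Q_2.$$

We accept if some triple $(\emptyset,C,j)$ is derived. This takes time $m^{O(\eta)}n^{O(1)}$.

**Soundness.** In Rule 2, if $S_1$ settles $(X_1,Q_1)$ and $S_2$ settles $(X_2,Q_2)$, then $S_1\cup S_2\cup U$ settles $(X,Q)$ by monotonicity. By induction, for each derived triple $(X,Q,j)$, some set of at most $j$ candidates settles $(X,Q)$.

**Completeness.** Suppose that $S$ settles $(\emptyset,C)$ and $|S|\le k$. Apply Lemma 3 to $T=C\cup S$.

Since $\Gamma-S$ is a forest, no minor of $\Gamma$ has more than $k$ vertex-disjoint cycles. For $g=2\lfloor\sqrt k\rfloor+2$, the $g\times g$ grid has $(g/2)^2>k$ such cycles. A planar graph without a $g\times g$ grid minor has treewidth at most $6g-5$ [17]. So $\Gamma$ has a tree decomposition with bags of size at most $6g-4=\eta/3$.

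Add $w(c)$ to every bag that originally contains $c$. Because $w(c)$ consists of neighbors of $c$, the result is again a tree decomposition, and its bags have size at most $\eta$. By adding empty bags and copies of bags, we may also assume the following:

- the tree is rooted, and the root has an empty bag;
- every inner node has two children;
- every $c\in T$ has its own leaf, whose bag contains $\{c\}\cup w(c)$.

For a node $x$, let $T_x$ be the set of candidates whose own leaves lie in the subtree of $x$. Let $X_x$ be the intersection of $S$ with the bag of $x$. Let $S_x$ consist of the members of $S$ that occur in the subtree of $x$ but not in its bag. Members of $S_x$ occur only in that subtree, so $S_x\subseteq T_x$. Put $Q_x=T_x\setminus S_x$.

We check that $(X_x,Q_x)$ is a state. First, $Q_x\cap D\subseteq X_x$ and $|X_x|\le\eta$. Second, consecutive members of $Z$ share a bag. If exactly one of them lies in $T_x$, then one of them belongs to the bag of $x$. Membership in $T_x$ therefore changes at most $2\eta$ times along $Z$. As $C\subseteq Z$, the set $Q_x\cap C=T_x\cap C$ is a union of at most $\eta+1$ intervals.

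We show by induction that $(X_x,Q_x,|S_x|)$ is derived for every node $x$. At a leaf, $S_x$ is empty and $Q_x$ contains at most the candidate owning the leaf. Rule 1 applies by property 1 of Lemma 3.

Now let $x$ have children $y$ and $z$, and let $U=(X_y\cup X_z)\setminus X_x$. Then $S_x$ is the disjoint union of $S_y$, $S_z$, and $U$. Moreover,
$$Q_x\cup U=T_x\setminus(S_y\cup S_z)=Q_y\cup Q_z.$$
So Rule 2 applies. At the root we obtain $(\emptyset,C,|S|)$. ∎

### 3.3 Hardness in Single-Peaked Elections

In single-peaked elections, it is voter control that stays hard.

**Theorem 3.** *In single-peaked elections, CCAV and CCDV are NP-complete. Moreover, CCAV is W[2]-hard with respect to $|V|+k$, and CCDV is W[2]-hard with respect to each of $k$ and $|V|-k$. This holds even if the distinguished candidate is last in the agenda.*

*Proof.* Take an instance of RBDS with $R=\{r_1,\dots,r_s\}$ and $s\ge1$. Write $N(b)$ for the neighborhood of $b\in B$. The candidates are $p$, $q$, the members of $R$, and $d_1,\dots,d_s$. The axis and the agenda are, respectively,
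$$(p,d_1,\dots,d_s,r_s,\dots,r_1,q)\qquad\text{and}\qquad(r_s,d_s,\dots,r_1,d_1,q,p).$$
We use three kinds of votes, all single-peaked on this axis. For each kind we record which predecessors of $p$ it supports.

- For $A\subseteq R$, the *set vote* $\succ_A$ ranks the pairs $\{r_s,d_s\},\dots,\{r_1,d_1\}$ in this order, followed by $p$ and then $q$. It ranks $r_i$ above $d_i$ exactly when $r_i\in A$. It supports all $d_i$ and the members of $A$.
- The vote $\succ'$ is $r_s\cdots r_1\ q\ d_s\cdots d_1\ p$. It supports $q$ and all $r_i$.
- The vote $\succ''$ is $q\ r_1\cdots r_s\ d_s\cdots d_1\ p$. It supports only $q$.

The candidates $q,d_1,\dots,d_s$ are therefore all blocked if and only if exactly half of the votes are set votes. Call such an election *balanced*. Then $p$ wins if and only if the election is balanced and every $r_i$ is blocked. For $B'\subseteq B$, let $\gamma_i(B')$ be the number of neighbors of $r_i$ in $B'$.

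**CCAV.** Register one copy of $\succ'$ and $\kappa-1$ copies of $\succ''$. For each $b\in B$, create the unregistered vote $\succ_{R\setminus N(b)}$. Let $k=\kappa$. Balance means adding the votes of a set $B'$ of exactly $\kappa$ vertices. Then $r_i$ has $1+\kappa-\gamma_i(B')$ supporters among $2\kappa$ votes. So $p$ wins if and only if $\gamma_i(B')\ge1$ for all $i$.

**CCDV with respect to $|V|-k$.** Register all votes of the previous construction, and let $k=|B|-\kappa$. At least $2\kappa$ votes remain, and at most $\kappa$ of them are not set votes. Balance thus means keeping exactly $\kappa$ set votes and all other votes. The previous count applies.

**CCDV with respect to $k$.** Assume that all vertices of $R$ have degree $\ell\ge1$ and that $\ell+\kappa\le|B|$. Register $\succ_{N(b)}$ for each $b\in B$, together with $|B|-\kappa-\ell+1$ copies of $\succ'$ and $\ell-1$ copies of $\succ''$. Let $k=\kappa$. The set votes outnumber the others by $\kappa$, so balance means deleting the set votes of a set $B'$ of exactly $\kappa$ vertices. Then $r_i$ has $|B|-\kappa+1-\gamma_i(B')$ supporters among $2(|B|-\kappa)$ votes. Again, $p$ wins if and only if $\gamma_i(B')\ge1$ for all $i$. ∎

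### 3.4 Single-Peaked Width and Single-Crossing Width

The hard cases of Theorems 1 and 3 already occur at width one. We now show that all other cases are fixed-parameter tractable. Fix a partition into clusters witnessing width $\omega$, and let $K$ be the cluster of $p$.

**Lemma 4.** *For either width, the following statements hold for every set $T$ of candidates.*

1. *For every candidate $c$, there is a set $A\subseteq T$, with at most two members outside the cluster of $c$, such that $\operatorname{supp}(c,A)=\operatorname{supp}(c,T)$.*
2. *Suppose that $p\in T$ is not blocked by $T$. Let $c\in T\setminus K$ precede $p$, and let $d$ be the last candidate in the agenda among the members of $T$ in the cluster of $c$. If $d$ follows $p$ or is blocked by $T$, then $T$ blocks $c$.*

*Proof.* For statement 1, put into $A$ all members of $T$ in the cluster of $c$. In the single-crossing case, every other successor restricts the support to a prefix or a suffix, and only the shortest prefix and the shortest suffix matter. In the single-peaked case, a vote preferring $c$ to another cluster also prefers $c$ to all clusters farther away on the same side. So on each side only the nearest cluster containing a successor from $T$ matters.

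For statement 2, suppose first that $d$ follows $p$. Then a majority prefers $p$ to $d$, and hence to $c$. Otherwise, note that all successors of $d$ in $T$ are successors of $c$ and lie outside their common cluster. So $\operatorname{supp}(c,T)\subseteq\operatorname{supp}(d,T)$. ∎

**Theorem 4.** *CCDC, DCAC, and DCDC can be solved in time $2^\omega(m+n)^{O(1)}$, where $\omega$ is either width. CCAC can be solved within the same bound when $\omega$ is the single-peaked width.*

*Proof.* We may assume that $n\ge1$. By Lemma 4(1), each candidate has $O(2^\omega m^2)$ possible supports, and we can enumerate them.

**CCDC.** Enumerate the possible supports $J$ of $p$ with $|J|>n/2$. Delete every successor of $p$ that some vote in $J$ prefers to $p$. Then, as long as a remaining predecessor of $p$ is not blocked, delete it. At the end $p$ wins. By monotonicity, every solution giving $p$ the support $J$ makes all these deletions. We accept if their number is at most $k$ for some $J$.

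**DCAC.** If $p$ loses, then $p$ is blocked or some predecessor $c$ of $p$ is not. In the first case, Lemma 4(1) lets us discard all but two of the added candidates outside $K$. In the second case, monotonicity lets us discard all added candidates other than $c$. So it suffices to try all sets of at most $k$ unregistered candidates with at most two members outside $K$.

**DCDC.** Accept if $p$ already loses. Otherwise, deletions cannot make $p$ blocked, so some predecessor $c$ must obtain a support $J$ with $|J|>n/2$. For each such $c$ and $J$, consider the successors of $c$ that some vote in $J$ prefers to $c$. We accept if there are at most $k$ of them and $p$ is not among them.

**CCAC.** Let $z$ be a median of the axis positions of the votes' top clusters. Scan the agenda backwards and build the set $T$ of participating candidates. Registered candidates must be included, $p$ must not be blocked, and every included predecessor of $p$ must be blocked. Each condition depends only on candidates already scanned.

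The *summary* of the current set $T$ records the following, using $\pm\infty$ for clusters that do not exist:

- the set $T\cap K$, and the nearest cluster meeting $T$ on each side of $K$;
- the rightmost cluster $K^-$ meeting $T$ at a position at most $z$;
- the leftmost cluster $K^+$ meeting $T$ at a position greater than $z$.

There are $O(2^\omega m^4)$ summaries. The summary after including a candidate $c$ is determined by $c$ and the old summary.

Provided that the conditions hold so far, the old summary also decides the condition for $c$. If $c\in K$, it determines the support of $c$, by the proof of Lemma 4(1). Otherwise, let $c\notin K$ precede $p$.

- If the cluster of $c$ lies strictly between $K^-$ and $K^+$, these two clusters determine the support of $c$.
- If it equals $K^-$ or $K^+$, then $c$ is blocked by Lemma 4(2).
- If it lies beyond $K^-$ or $K^+$, then by the choice of $z$ at least half of the votes prefer that cluster to $c$. So $c$ is blocked.

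It therefore suffices to store, for each scan position and each summary, the least number of added candidates that attains it. ∎

The last algorithm uses piecewise linear convex constraints in an integer program with few variables, as in the work of Bredereck et al. [4].

**Theorem 5.** *CCAV and CCDV are FPT with respect to the single-crossing width.*

*Proof.* Both problems ask us to select a number of votes from a given range. Some votes are mandatory (those in $V$ for CCAV, and none for CCDV), and the others are optional. The empty selection can be checked directly. We enumerate the number $n'\ge1$ of selected votes and the $\lceil n'/2\rceil$-th selected vote $\mu$ in the single-crossing order. We make $\mu$ mandatory.

Let $E$ consist of the predecessors of $p$ outside $K$ that come last in the agenda within their clusters. By Lemma 4(2), $p$ wins if and only if $p$ is not blocked and all its predecessors in $K\cup E$ are blocked. For $c\in E$, the votes supporting $c$ form an interval $I_c$. If $\mu\notin I_c$, then at most $n'/2$ selected votes lie in $I_c$. So only intervals containing $\mu$ matter.

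The *type* of an optional vote records its side of $\mu$ and the members of $K$ that it supports. There are at most $2^{\omega+1}$ types. Replacing a selected optional vote by an unselected one of the same type farther from $\mu$ preserves a solution. We may thus select, for each type $\theta$, the $x_\theta$ votes of that type farthest from $\mu$.

Let $c\in E$ with $\mu\in I_c$. Let $a_c$ count the mandatory votes in $I_c$, and let $o_{\theta,c}$ count the optional votes of type $\theta$ outside $I_c$. Then $c$ is blocked if and only if
$$a_c+\sum_\theta\max\{0,x_\theta-o_{\theta,c}\}\le n'/2.$$
This is equivalent to the linear inequalities $a_c+\sum_{\theta\in\Theta}(x_\theta-o_{\theta,c})\le n'/2$, one for each set $\Theta$ of types.

The remaining requirements are also linear in the variables $x_\theta$. They concern the availability of votes, the number selected on each side of $\mu$, and the supports of $p$ and of its predecessors in $K$. Integer linear programming is FPT with respect to the number of variables [13], which completes the proof. ∎

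DCAV and DCDV are polynomial-time solvable in all elections [19]. Taking $\omega=1$ in Theorems 4 and 5 therefore gives the following consequence.

**Corollary 1.** *All eight control problems are polynomial-time solvable in elections that are both single-peaked and single-crossing.*

## 4 Algorithmic Lower Bounds

### 4.1 Exact Algorithm Lower Bounds

The size bounds in Subsection 3.1 show that Theorem 2 is essentially optimal under the ETH.

**Theorem 6.** *Assume the ETH. In single-crossing elections, CCAC cannot be solved in time $f(k)\cdot(m+n)^{o(\sqrt k)}$ for any computable function $f$, nor in time $2^{o(\sqrt{m+n})}$. This holds even if the election is linear and the distinguished candidate is last in the agenda.*

*Proof.* Lemmas 1 and 2 produce instances with $k=2(\kappa+1)^2+2$ and $m+n=O(\kappa^2N^6)$. An algorithm with the first running time would solve Binary CSP in time $f'(\kappa)N^{o(\kappa)}$ for a computable $f'$. An algorithm with the second would solve the case $N=3$ in time $2^{o(\kappa)}$. Both contradict the ETH. ∎

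In contrast, the first and third reductions of Theorem 3 have $k=\kappa$. Single-peakedness therefore allows no comparable saving for voter control.

**Corollary 2.** *Assume the ETH. In single-peaked elections, neither CCAV nor CCDV can be solved in time $f(k)\cdot(m+n)^{o(k)}$ for any computable function $f$.*

### 4.2 Kernelization Lower Bounds

Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, RBDS has no polynomial kernel with respect to $|R|+\kappa$ or with respect to $|B|$ [9]. Our CCAV instances have $m=2|R|+2$, $|V|=k=\kappa$, and $n\le2|B|$. The reduction is thus a polynomial parameter transformation between NP-complete problems.

**Corollary 3.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, CCAV has no polynomial kernel with respect to $m+|V|+k$ or with respect to $n$, even in single-peaked elections.*

Corollaries 2 and 3 fill the entries for CCAV under the successive procedure that are left open in Tables 3 and 4 of [19].

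## 5 Conclusion

We have classified the eight standard control problems for the successive procedure with respect to the single-peaked width and the single-crossing width. Ordering the candidates leaves constructive voter control hard, and ordering the voters leaves constructive control by adding candidates hard. Imposing both orders makes all eight problems easy. For adding candidates, single-crossingness lowers the optimal exponent under the ETH from $\Theta(k)$ to $\Theta(\sqrt k)$.

Two questions remain open.

- In terms of the number of candidates, the exponents in Theorems 2 and 6 differ by a logarithmic factor. Can CCAC in single-crossing elections be solved in time $2^{O(\sqrt m)}n^{O(1)}$?
- Does the planar structure of Lemma 3 yield a polynomial-time approximation scheme for the minimum number of added candidates?
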